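# The Excess Delay of Decentralized Sequential Tests with Resetting One-Bit Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sequential tests in which two or more sensors send one-bit messages to a fusion center, receive no feedback, and erase their memory after each message. Such tests can be first-order optimal for simple and composite hypotheses alike. We determine the order of the next term for a continuous one-parameter exponential family, under a mild density condition, with separated compact hypotheses and error levels $|\log\alpha|\asymp|\log\beta|$. If both parameter sets are Ahlfors regular of dimension $s$, the smallest worst-case excess delay has exact order $|\log\alpha|^{1/(3-s)}$. For simple hypotheses the exponent is $1/3$. It is attained by a new window-triggered sampling rule and improves on the exponent $1/2$ known for level-triggered sampling. For two intervals the exponent $1/2$ cannot be improved, however often the sensors transmit. If only one hypothesis contains an interval, the same holds up to a factor $\log|\log\alpha|$.

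## I. Introduction

A sequential test with error level $\alpha$ must run until it has gathered about $A=|\log\alpha|$ nats of evidence. For simple hypotheses, the sequential probability ratio test (SPRT) does so optimally [1]. For separated composite hypotheses, the generalized SPRT (GSPRT) is optimal to first order [2].

When the samples are collected by several sensors, the attainable delay depends on local memory and on feedback [3]. Without feedback, [4] obtained first-order optimality with sensors that keep their running log-likelihood ratio (LLR). In level-triggered sampling (LTS) [5], [6], a sensor instead runs a local SPRT with threshold $a$, reports the outcome with one bit, and starts again. In discrete time each message loses the overshoot. The analyses in [6], [7] bound the resulting excess delay by $O(a+A/a)$, which is at best $O(\sqrt A)$. A bounded excess is possible if the overshoot is also sent, using a growing alphabet [8] or a growing number of pulse positions between sampling instants [9].

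Li, Li, Wang and Liu [10] extended LTS to composite hypotheses. Their sensors run a local GSPRT and clear their memory after each message, and their test is again optimal to first order. Such a sensor, however, has to rediscover the parameter in every round. We ask how much delay this costs when the local rules and the fusion rule are chosen in the best possible way. We know of no earlier lower bound for these tests beyond the centralized one.

In this work we answer the question for the one-parameter exponential families specified in Section II. The optimal excess delay is as follows.

| Parameter sets | Optimal excess delay with resetting sensors |
|---|---|
| Both finite, e.g., simple hypotheses | $\asymp A^{1/3}$ |
| Both regular of dimension $s\in[0,1]$ | $\asymp A^{1/(3-s)}$ |
| Both intervals | $\asymp A^{1/2}$ |
| One contains an interval | between $cA^{1/2}/\log A$ and $CA^{1/2}$ |

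The centralized excess is $O(\log A)$ in every row. Thus an unknown parameter, which costs a centralized test at most a logarithm, changes the exponent for sensors that forget.

A heuristic count explains the exponent. A round of length about $T_0$ offers about $T_0$ slots in which to transmit, and each slot can stand for one window of values of the local sum. The plausible values of that sum fill a set of length $T_0^{(1+s)/2}$, so the windows need width $\varepsilon\approx T_0^{(s-1)/2}$. Each message then loses about $\varepsilon^2$ nats. Adding the samples still unreported at the end gives $AT_0^{s-2}+T_0$, which is smallest at $T_0=A^{1/(3-s)}$.

The main difficulty is the converse, since a scheme may use silence as evidence and mix rounds of very different lengths. We handle the mixing by adapting an argument of Davidson [11] and Blackwell and Freedman [12] on the oscillation of Markov transition probabilities. Our averaging over the parameter is in the spirit of Rissanen's bound [13].

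Section II formulates the problem and Section III gives the centralized benchmark. Section IV presents the decentralized tests and the main theorems. Section V treats the two models of [10], and Section VI concludes.

## II. Problem Statement

Sensor $\ell\in\{1,\dots,L\}$ observes $y_1^\ell,y_2^\ell,\dots$. All samples are independent, with Lebesgue density $f_x(y)=e^{xy-\psi(x)}f(y)$. We test $\mathcal H_0:x\in\Gamma$ against $\mathcal H_1:x\in\Theta$ with a stopping time $\mathsf T$ and a decision $\delta$, subject to
$$\sup_{\gamma\in\Gamma}\mathbb P_\gamma(\delta=1)\le\alpha=e^{-A},\qquad \sup_{\theta\in\Theta}\mathbb P_\theta(\delta=0)\le\beta=e^{-B}.\tag{1}$$
Write $X_t$ for a sum of $t$ samples. The following conditions hold throughout.

- **A1)** $\Gamma$ and $\Theta$ are compact, with extreme points $\gamma_0\le\gamma_1<\theta_0\le\theta_1$, and $\psi$ is finite on a neighborhood of $[\gamma_0,\theta_1]$.
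- **A2)** For some $n_0$, the sum $X_{n_0}$ has a bounded density under $\gamma_0$ and under $\theta_1$.
- **A3)** $L\ge2$ is fixed, and $A,B\to\infty$ with $A/B$ and $B/A$ bounded.

**Definition 1.** In a *resetting test*, each sensor has a stopping rule $\tau\in\{1,2,\dots,\infty\}$ and a bit $u$ determined at time $\tau$. The sensor sends $u$ at time $\tau$, which completes a *round*. It then applies the same rule to fresh samples, with its clock restarted and fresh private randomness. The rules may differ between sensors and may depend on $\alpha,\beta$. The fusion center may use any causal rule based on the messages, their senders and their arrival times, including the absence of messages.

There is no limit on the transmission rate. Since there is no feedback, we regard the sensors as running forever.

Let $I(\theta)=D(f_\theta\|f_{\gamma_1})$ and $I(\gamma)=D(f_\gamma\|f_{\theta_0})$ be the Kullback–Leibler divergences to the nearest opposing parameter.

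**Definition 2.** The *excess delay* of a test is
$$\sup_{x\in\Gamma\cup\Theta}\big(\mathbb E_x\mathsf T-n_x\big),\qquad n_\theta=\frac{A}{LI(\theta)},\quad n_\gamma=\frac{B}{LI(\gamma)}.$$
Its infimum over resetting tests satisfying (1) is denoted by $R^\star$.

**Definition 3.** A compact set is *$s$-regular* (in the sense of Ahlfors) if it carries a probability measure $\mu$ with $cr^s\le\mu([x-r,x+r])\le Cr^s$ for all its points $x$ and all $0<r\le1$.

Finite sets are $0$-regular, and nondegenerate intervals are $1$-regular. The letters $c,C$ denote positive constants that do not depend on $A$, the test or the true parameter.

We use three standard facts, uniformly in $x\in[\gamma_0,\theta_1]$.

- **F1)** For $t\ge n_0$, the density of $X_t$ is at most $C/\sqrt t$.
- **F2)** For every $K$ and all large $t$, this density is at least $c_K/\sqrt t$ within $K\sqrt t$ of the mean $t\psi'(x)$.
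- **F3)** $\mathbb P_x(|X_t-t\psi'(x)|>z)\le2\exp(-c\min\{z^2/t,z\})$.

F3 is Bernstein's inequality. F1 and F2 follow from the local limit theorem for densities [14, Sec. XV.5]. Its Fourier proof is uniform here: variances and third moments are controlled on the compact interval, $x\mapsto f_x$ is continuous in $L^1$, and A2 bounds the density of $X_{n_0}$ uniformly.

## III. Centralized Benchmark

For $t$ samples with sum $z$, the LLRs against the nearest opposing parameters are
$$\Lambda_\theta(t,z)=(\theta-\gamma_1)z-t\big(\psi(\theta)-\psi(\gamma_1)\big),\qquad \Lambda_\gamma(t,z)=(\gamma-\theta_0)z-t\big(\psi(\gamma)-\psi(\theta_0)\big).$$
Convexity of $\psi$ gives, for all $\gamma\in\Gamma$ and $\theta\in\Theta$,
$$\mathbb E_\gamma e^{\Lambda_\theta(1,X_1)}\le1,\qquad \mathbb E_\theta e^{\Lambda_\gamma(1,X_1)}\le1.\tag{2}$$
Fix $A^{-1/2}$-nets $\Gamma_A\subset\Gamma$ and $\Theta_A\subset\Theta$ with at most $C\sqrt A$ points each. The next statement is standard.

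**Proposition 1.** Every test satisfying (1) has $\mathbb E_x\mathsf T\ge n_x-C$ for all $x\in\Gamma\cup\Theta$. Some centralized test satisfies (1) with excess delay $O(\log A)$.

*Proof.* The divergence between the laws of $\mathbb 1\{\delta=1\}$ under $\theta$ and $\gamma_1$ is at least $(1-\beta)A-\log2\ge A-1$. By data processing and Wald's identity, it is at most $LI(\theta)\mathbb E_\theta\mathsf T$. The null case is symmetric.

For the upper bound, stop when the pooled $\Lambda_\theta$ reaches $A+\log A$ for some $\theta\in\Theta_A$, or the pooled $\Lambda_\gamma$ reaches $B+\log A$ for some $\gamma\in\Gamma_A$. Then (2) and Ville's inequality give (1). The net point nearest to $x$ has drift $LI(x)-O(1/A)$. Its mean overshoot is at most the second moment of an increment divided by the drift [15], so Wald's identity gives the delay. ∎

## IV. Decentralized Sequential Tests with Resetting Sensors

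### A. Test Based on Level-Triggered Sampling

In the LTS-GSPRT of [10], a round ends when
$$\widetilde S_t=\max_{\theta\in\Theta}\sum_{j\le t}\log f_\theta(y_j)-\max_{\gamma\in\Gamma}\sum_{j\le t}\log f_\gamma(y_j)$$
leaves $(-b,a)$. The fusion center adds $a$ or $-b$ to its statistic, according to the side of exit. We tune this test so that it typically needs one vote per sensor, following the unanimity idea of [4].

**Proposition 2.** Let $a=A/L+3\log A$ and $b=B/L+3\log A$, and use the global thresholds $-Lb$ and $La$. For large $A$, the LTS-GSPRT satisfies (1) and has excess delay $O(\sqrt A)$.

*Proof.* See Appendix D. ∎

### B. Test Based on Window-Triggered Sampling

The schemes in [8], [9] describe the overshoot after it has occurred. Here the sensor waits until its sum falls in a narrow window assigned to the current slot, so that the slot itself identifies the sum.

Suppose that for some $s\in[0,1]$ and all $0<r\le1$,
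$$\Gamma\cup\Theta\ \text{ has an $r$-net with at most } Cr^{-s}\text{ points}.\tag{3}$$
This always holds with $s=1$, and it holds with $s$ when both sets are $s$-regular. Fix a large integer $T_0$. Let $\nu_1,\dots,\nu_Q$ be the means $\psi'(x)$ at the points of such a net with $r=T_0^{-1/2}$.

A round has stages $i=1,\dots,\lceil\log^2T_0\rceil$. Put
$$d_i=\lceil T_0/i^2\rceil,\qquad e_0=T_0,\qquad e_i=e_{i-1}+2d_i,\qquad p_i=Q(2i^2+1).$$
Stage $i$ occupies the slots in $(e_{i-1},e_i]$, and all stages end before $5T_0$. Assign the $p_i$ lines
$$t\mapsto\nu_jt+k\sqrt{T_0}/i,\qquad 1\le j\le Q,\quad |k|\le i^2,$$
cyclically to the last $d_i$ slots of the stage. The window $\mathcal W_t$ of such a slot is centered on its line and has half-width $\varepsilon_t=p_i/\sqrt{d_i}$. All other slots have empty windows and $\varepsilon_t=0$. The sensor transmits at
$$\tau=\min\big\{\inf\{t:X_t\in\mathcal W_t\},\,5T_0\big\}.\tag{4}$$

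For each possible round length $t<5T_0$, the fusion center computes offline
$$z^-(t)=\mathbb E_{\gamma_0}[X_t\mid\tau=t],\qquad z^+(t)=\mathbb E_{\theta_1}[X_t\mid\tau=t].$$
It gives a round of length $t$ the scores
$$v_\theta(t)=\Lambda_\theta(t,z^-(t))-T_0^{-4},\qquad v_\gamma(t)=\Lambda_\gamma(t,z^+(t))-T_0^{-4}.$$
All scores of a round of length $5T_0$ equal $-T_0^{-4}$.

**Algorithm 1a (sensor).** Keep a counter and a running sum. At time (4), send a pulse, set both to zero, and repeat.

**Algorithm 1b (fusion center).** Start with $V(x)=0$ for $x\in\Gamma_A\cup\Theta_A$. When a sensor completes a round of length $t$, add $v_x(t)$ to every $V(x)$. Stop and decide $\mathcal H_1$ if some $V(\theta)\ge A+L\log A$. Otherwise, stop and decide $\mathcal H_0$ if some $V(\gamma)\ge B+L\log A$.

Pulses occur only at sampling instants, and the value of the bit is not used.

### C. Performance Analysis

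**Theorem 1.** Assume A1–A3 and (3). For all large $A$ and $T_0$, Algorithms 1a–1b satisfy (1) and have excess delay at most
$$C\big(T_0+AT_0^{s-2}+\log A\big).$$

*Proof.* See Appendix A. ∎

The next two theorems apply to all resetting tests.

**Theorem 2.** Assume A1–A3, and let $\Gamma$ and $\Theta$ both be $s$-regular. Then $R^\star\ge cA^{1/(3-s)}$ for large $A$.

*Proof.* See Appendix B. ∎

**Theorem 3.** Assume A1–A3, and let $\Gamma$ or $\Theta$ contain a nondegenerate interval. Then $R^\star\ge c\sqrt A/\log A$ for large $A$.

*Proof.* See Appendix C. ∎

Both proofs work for any fixed finite message alphabet, with different constants.

**Corollary 1.** Assume A1–A3. If $\Gamma$ and $\Theta$ are both $s$-regular, then
$$R^\star\asymp|\log\alpha|^{1/(3-s)}.$$
If both are nondegenerate intervals, the LTS-GSPRT of Proposition 2 also attains this order.

*Proof.* Take $T_0=\lceil A^{1/(3-s)}\rceil$ in Theorem 1, and use Theorem 2 and Proposition 2. ∎

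By Proposition 1, these orders are unchanged if the excess is measured against the best centralized test instead of $n_x$.

## V. Examples

### A. Mean Shift of Gaussian Samples

For samples from $\mathcal N(x,1)$, condition A2 holds with $n_0=1$. Testing the mean $0$ against the mean $0.4$ gives $R^\star\asymp A^{1/3}$. The window-triggered test then uses rounds of length about $A^{1/3}$ and windows of typical width about $A^{-1/6}$. For the alternative $[0.4,2]$ used in [10], we have $c\sqrt A/\log A\le R^\star\le C\sqrt A$.

### B. Collaborative Spectrum Sensing

Here the samples are centered Gaussian with unknown variance. Their squares form an exponential family satisfying A2 with $n_0=2$, and their signs serve only as private randomness. For the variance ranges $[0.2,1]$ and $[2,5]$ used in [10], we obtain $R^\star\asymp\sqrt A$. If both variances are known, $R^\star\asymp A^{1/3}$.

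## VI. Conclusions

For the exponential families considered here, the second-order delay of resetting one-bit sensors depends on the dimension of the hypotheses. Window-triggered sampling attains the optimal order whenever both parameter sets are regular of the same dimension. For two intervals, no resetting test improves in order on a single vote per sensor. We have not closed the logarithmic gap in Theorem 3. Other pairs of unequal dimensions, the leading constants and vector parameters are also left open.

## Appendix

### A. Proof of Theorem 1

*Step 1: rounds end in an early stage.* Fix $x\in\Gamma\cup\Theta$ and $j$ with $|\nu_j-\psi'(x)|\le CT_0^{-1/2}$. Let
$$G_i=\{|X_{e_{i-1}}-\nu_je_{i-1}|\le i\sqrt{T_0}\}.$$
By F3, $\mathbb P_x(G_i^c)\le Ce^{-ci}$.

Condition on the first $e_{i-1}$ samples and suppose $G_i$ holds. Some line of stage $i$ with slope $\nu_j$ is within $\sqrt{d_i}$ of the walk at time $e_{i-1}$. It stays within $C\sqrt{d_i}$ of the conditional mean of $X_t$ throughout the stage. Take every $n_0$th slot assigned to this line, and let $N$ count those at which the unstopped walk lies in $\mathcal W_t$.

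Uniformly in $i$ we have $p_i=o(d_i)$, so the number of these slots is of order $d_i/p_i$. By F2 each is hit with probability at least $cp_i/d_i$. Hence $\mathbb EN\ge c$. By F1,
$$\mathbb EN^2\le\mathbb EN\Big(1+2\sum_{1\le k\le d_i/p_i}\frac{Cp_i/\sqrt{d_i}}{\sqrt{kp_i}}\Big)\le C\,\mathbb EN.$$
Thus $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge c$. Removing the conditioning gives
$$\mathbb P_x(\tau>e_i)\le(1-c)\,\mathbb P_x(\tau>e_{i-1})+Ce^{-ci},$$
so $\mathbb P_x(\tau>e_i)$ decays exponentially in $i$. In stage $i$ we have $\varepsilon_t^2\le Ci^6T_0^{s-1}$. Therefore, for large $T_0$,
$$\mathbb E_x\varepsilon_\tau^2\le CT_0^{s-1},\qquad \mathbb P_x(\tau=5T_0)\le T_0^{-4}.\tag{5}$$

*Step 2: the decoding bias is quadratic in the width.* For $t<5T_0$, the laws of $X_t$ given $\tau=t$ form an exponential family supported in $\mathcal W_t$. The derivative of their mean in $x$ is their variance, which lies in $[0,\varepsilon_t^2]$. Hence
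$$z^-(t)\le\mathbb E_x[X_t\mid\tau=t]\le z^+(t)\le z^-(t)+C\varepsilon_t^2.\tag{6}$$

*Step 3: error probabilities.* By (6), conditional Jensen, (2) and (5),
$$\mathbb E_\gamma e^{v_\theta(\tau)}\le e^{-T_0^{-4}}\big(\mathbb E_\gamma e^{\Lambda_\theta(\tau,X_\tau)}+T_0^{-4}\big)\le1.$$
We now argue as in [7, Thm. 2.2]. By Ville's inequality, the supremum of each sensor's cumulative score is stochastically dominated by a unit exponential variable. The sensors are independent, so
$$\mathbb P_\gamma\Big(\sup_tV_t(\theta)\ge z\Big)\le Lz^{L-1}e^{-z},\qquad z\ge1.\tag{7}$$
Take $z=A+L\log A$ and sum over $\Theta_A$. The type-I error is at most $CA^{-1/2}e^{-A}\le\alpha$. The type-II error is symmetric.

*Step 4: delay.* Let $\theta'\in\Theta_A$ be nearest to $\theta$, and write $v=v_{\theta'}(\tau)$. Then $|v|\le CT_0$, and Wald's identity gives $\mathbb E_\theta\Lambda_{\theta'}(\tau,X_\tau)\ge(I(\theta)-C/A)\mathbb E_\theta\tau$. By Cauchy–Schwarz and (5), rounds of length $5T_0$ contribute $O(1/T_0)$ to this expectation. Using (5), (6) and $\tau\ge T_0$,
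$$\frac{\mathbb E_\theta v}{\mathbb E_\theta\tau}\ge I(\theta)-C\big(T_0^{s-2}+A^{-1}\big)\ge I(\theta)/2.\tag{8}$$

Let $N_\ell$ be one plus the number of pulses of sensor $\ell$ up to time $\mathsf T\wedge t$. Given the other sensors, $\{N_\ell\le k\}$ depends only on the first $k$ rounds of sensor $\ell$. So Wald's identity applies, as in [6, Lemma 3]. The first $N_\ell$ rounds have expected score $\mathbb E_\theta v\,\mathbb E_\theta N_\ell$ and expected length $\mathbb E_\theta\tau\,\mathbb E_\theta N_\ell\ge\mathbb E_\theta(\mathsf T\wedge t)$. Summed over the sensors, their score is at most $A+L\log A+CT_0$. Hence
$$L\,\frac{\mathbb E_\theta v}{\mathbb E_\theta\tau}\,\mathbb E_\theta(\mathsf T\wedge t)\le A+L\log A+CT_0.$$
Let $t\to\infty$ and use (8). The null case is symmetric. ∎

### B. Proof of Theorem 2

Fix a resetting test satisfying (1), and let $R$ be the larger of its excess delay and $A^{1/4}$. It suffices to bound $R$ from below. We may assume $R\le\eta\sqrt A$, where the small constant $\eta$ is chosen last. Throughout, $A$ is large.

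For $\theta\in\Theta$, write $\mathbb P=\mathbb P_\theta$, $I=I(\theta)$ and $n=\lceil n_\theta\rceil$. The following notation refers to sensor 1.

- A message is a pair $m=(\tau,u)$. The $i$th message $m_i$ is sent at time $t_i$, and $t_0=0$.
- $\lambda(m)$ is the divergence between the laws of a round's samples given $m$, under $\theta$ and under $\gamma_1$.
- At time $t$, the sensor holds $h_t$ unreported samples, with sum $Z_t$.
- $\Phi(h)=-\log\mathbb P_{\gamma_1}(\tau>h)$ and $\xi_t=\Lambda_\theta(h_t,Z_t)-\Phi(h_t)$.

Thus $\lambda$ is the information lost in a message, and $\Phi(h)$ bounds the evidence conveyed by a silence of length $h$.

Let $U$ be independent of everything else and uniform on $J=\{n,\dots,n+\lfloor\sqrt n\rfloor-1\}$. Let $\mathcal E$ be the event that, for all $h$, every stretch of $h$ consecutive samples of sensor 1 up to time $3n$ has LLR in $[\frac34Ih-R,\frac54Ih+R]$. By F3 and a union bound, $\mathbb P(\mathcal E)\to1$ uniformly in $\theta$.

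We use two lemmas, which are proved afterwards. Put $\epsilon_0=1/1600$.

**Lemma 1.** Uniformly in $\theta\in\Theta$:

(a) $\mathbb E\sum_{i\ge1:\,t_i\le n/2}\min\{\lambda(m_i),1\}\le CR$.

(b) For every $\epsilon>0$ there is $K$ such that $\mathbb P(\xi_U>KR)\le\epsilon$, provided $\eta$ is small enough.

**Lemma 2.** Let $\mu$ be a probability measure on $\Theta$ that gives mass at most $Cr^s$ to every interval of length $r$. Suppose that, for a constant $K\ge1$, the bound $\mathbb P_\theta(h_U>KR)\le\epsilon_0$ holds on a set of $\theta$ of $\mu$-measure at least $c$. If $\eta$ is small enough, then $R\ge c'A^{1/(3-s)}$.

*Proof of Theorem 2.* We show that silence cannot serve both hypotheses. Let $\Gamma'$ and $\Theta'$ be the parts of $\Gamma$ and $\Theta$ within a fixed small distance of $\gamma_1$ and $\theta_0$. Choose the distance so that, for $\gamma\in\Gamma'$ and $\theta\in\Theta'$,
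$$\log\mathbb E_{\gamma_1}(f_\gamma/f_{\gamma_1})^2\le I(\theta_0)/4,\qquad \log\mathbb E_{\theta_0}(f_\theta/f_{\theta_0})^2\le I(\gamma_1)/4.$$
By regularity, each part has positive mass under the measure of Definition 3.

Let $H$ be the largest integer $h\le A^2$ such that $\mathbb P_x(\tau>h)\ge A^{-2}$ for some $x\in\Gamma'\cup\Theta'$. By symmetry, assume this $x$ lies in $\Gamma'$. For $h\le H$, Cauchy–Schwarz gives $A^{-4}\le\mathbb P_{\gamma_1}(\tau>h)\,e^{hI(\theta_0)/4}$. That is,
$$\Phi(h)\le hI(\theta_0)/4+4\log A.$$

Now let $\theta\in\Theta'$. The maximality of $H$ gives $\mathbb P(h_U>H)\le2nA^{-2}$. On $\mathcal E\cap\{h_U\le H\}$ we have $\xi_U\ge\frac12I(\theta_0)h_U-2R$. Lemma 1(b) with $\epsilon=\epsilon_0/2$ therefore gives a constant $K'$ with $\mathbb P(h_U>K'R)\le\epsilon_0$ for all $\theta\in\Theta'$. Lemma 2 completes the proof. ∎

*Proof of Lemma 1.* Let $S_t=LIt+M_t$ be the LLR of $\theta$ against $\gamma_1$ based on all sensors, so that $M_t$ is a centered random walk.

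The *transcript* consists of $\mathsf T$, $\delta$ and all messages sent up to $\mathsf T$. Each of its values imposes a separate condition on each round. Given the transcript, the rounds are therefore independent. A completed round is conditioned only on its message, and an unfinished round only on $\tau>h$, where $h$ is its current length.

Consequently, $\mathbb E[S_{\mathsf T}\mid\text{transcript}]$ equals the LLR of the transcript plus one conditional divergence for each round. The LLR of the transcript has mean at least $A-1$, as in Proposition 1, while $\mathbb ES_{\mathsf T}\le A+LIR$. Keeping only the divergences of sensor 1,
$$\mathbb E\Big[\sum_{i\ge1:\,t_i\le\mathsf T}\lambda(m_i)+\sigma(h_{\mathsf T})\Big]\le CR,\tag{9}$$
where $\sigma(h)$ is the divergence for $h$ samples given $\tau>h$.

The conditional LLR of the unfinished round is $\xi_{\mathsf T}-\log\mathbb P(\tau>h)$ at $h=h_{\mathsf T}$, which is at least $\xi_{\mathsf T}$. Its conditional mean is $\sigma(h_{\mathsf T})$. Like any LLR, it has a negative part of mean at most $1$. Hence
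$$\mathbb E\xi_{\mathsf T}^+\le CR.\tag{10}$$

We next locate $\mathsf T$. By a change of measure and (1),
$$\mathbb E(A-S_{\mathsf T})^+\le\mathbb E[e^{A-S_{\mathsf T}};\delta=1]+\beta A+\mathbb Ee^{-S_{\mathsf T}}\le3,$$
so $\mathbb E|S_{\mathsf T}-A|\le CR$. Also,
$$LI(\mathsf T-n)=S_{\mathsf T}-A-M_{\mathsf T}+O(1).$$
Wald's second identity gives $\mathbb E|M_{\mathsf T}|\le C\sqrt A$, and hence $\mathbb E|\mathsf T-n|\le C\sqrt A$. Applied between $\mathsf T\wedge n$ and $\mathsf T\vee n$, it gives $\mathbb E(M_{\mathsf T}-M_n)^2\le C\sqrt A$. Since $R\ge A^{1/4}$,
$$\mathbb E|\mathsf T-\mathsf T^*|\le CR,\qquad\text{where }\ \mathsf T^*=n-\lfloor M_n/(LI)\rfloor.\tag{11}$$
The inequalities of Markov and Chebyshev now give $\mathbb P(|\mathsf T-n|>n/2)\le CR/A$. The sum in (a) is at most the sum in (9) plus $n\mathbb 1\{\mathsf T<n/2\}$. This proves (a).

For (b), put $k=\lceil K_1R\rceil$, where $K_1$ is chosen below and $\eta$ is small enough that $k\le\sqrt n$. By (10) and (11), outside an event of probability $C/K_1+o(1)$ the event $\mathcal E$ holds and
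$$\mathsf T\le2n,\qquad \xi_{\mathsf T}\le k,\qquad |\mathsf T-\mathsf T^*|\le k.$$
Then $t=\mathsf T^*+k$ lies in $[\mathsf T,\mathsf T+2k]$. If sensor 1 transmits in $(\mathsf T,t]$, then $h_t\le2k$, and $\xi_t\le C_1k$ because $\Phi\ge0$. Otherwise $\xi_t\le\xi_{\mathsf T}+Ck\le C_1k$, because $\Phi$ is nondecreasing.

Choose $K_0$ so that the contribution of sensor 1 to $M_n$ is at most $K_0\sqrt n$ in absolute value with probability at least $1-\epsilon/2$. Condition on the entire history of sensor 1 within this event. Since $L\ge2$, F2 applies to the other sensors. It shows that $\mathsf T^*+k$ takes each value in $J$ with probability at least $c_\epsilon/|J|$, where $c_\epsilon$ does not depend on $K_1$. Therefore
$$\mathbb P(\xi_U>C_1k)\le\epsilon/2+c_\epsilon^{-1}\big(C/K_1+o(1)\big).$$
A large $K_1$ proves (b). ∎

Lemma 2 rests on two further statements. The first says that a resetting sensor that transmits often near time $n$ must have done so from the start. Its proof contains the block version of the argument of [11], [12].

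**Lemma 3.** Let $w\ge4$ be a power of $4$ with $|J|\ge20w$, and suppose $\mathbb P(h_U>w/2)\le\epsilon_0$. Then some $r\in\{1,4,\dots,w\}$ has both of the following properties.

(i) $\mathbb P(r\le\tau<4r\mid\tau\ge r/4)\ge1/4$.

(ii) The expected number of rounds that start before $n/4$ and have length in $[r,4r)$ is at least $cn/\sqrt{rw}$.

**Lemma 4.** Let $\mu$ satisfy the mass bound in Lemma 2, and let $t\ge2n_0$. Let $F$ be an event of positive probability determined by the first $\lfloor t/2\rfloor$ samples and private randomness. For every interval $\mathcal I$,
$$\int\mathbb P_\theta(X_t\in\mathcal I\mid F)\,\mu(d\theta)\le C|\mathcal I|\,t^{-(1+s)/2}.$$

*Proof of Lemma 2.* Let $w$ be the least power of $4$ with $w\ge2KR$. For small $\eta$, Lemma 3 assigns a scale $r$ to each $\theta$ in the given set. Let $\Theta_r$ consist of those with scale $r$. The rounds counted in (ii) end before $n/2$, and each round is independent of its starting time. By Lemma 1(a), for $\theta\in\Theta_r$,
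$$\mathbb E\big[\min\{\lambda(m),1\}\mid r\le\tau<4r\big]\le\rho_r:=Cw^{3/2}r^{1/2}/A.\tag{12}$$
All the $\rho_r$ are small when $\eta$ is small.

Let $z_m$ be a median of $X_\tau$ given $m$ under $\gamma_1$. It does not depend on $\theta$. Suppose $\lambda(m)\le2\rho_r$, and let $\zeta$ be the conditional LLR given $m$. It is an affine function of $X_\tau$ with slope $\theta-\gamma_1$, and
$$\lambda(m)=\mathbb E[\zeta+e^{-\zeta}-1\mid m]\ge\tfrac13\,\mathbb E[\min\{\zeta^2,1\}\mid m].$$
So the event $|\zeta|\le\sqrt{24\rho_r}$ has conditional probability at least $3/4$ under $\theta$. Under $\gamma_1$, its conditional probability is at least $\frac34e^{-\sqrt{24\rho_r}}>\frac12$. The corresponding interval of values of $X_\tau$ thus contains $z_m$, and
$$\mathbb P\big(|X_\tau-z_m|\le C\sqrt{\rho_r}\mid m\big)\ge3/4.$$

By (12), the event $\lambda(m)\le2\rho_r$ has probability at least $1/2$ given $r\le\tau<4r$. Together with (i), this shows that every $\theta\in\Theta_r$ satisfies
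$$\frac3{32}\le\sum_{m=(t,u):\ r\le t<4r}\mathbb P_\theta\big(|X_t-z_m|\le C\sqrt{\rho_r}\ \big|\ \tau\ge r/4\big).\tag{13}$$
The sum runs over the possible messages and has at most $6r$ terms.

If $r<2n_0$, then $\rho_r\to0$. Condition on all but the last sample and use $f_\theta\le C(f_{\gamma_0}+f_{\theta_1})$. Each term of (13) then tends to zero uniformly, so $\Theta_r$ is empty.

For the other $r$, integrate (13) and apply Lemma 4:
$$\mu(\Theta_r)\le C\sqrt{\rho_r}\,r^{(1-s)/2}=CA^{-1/2}w^{3/4}r^{3/4-s/2}.$$
Summing over the powers of $4$ up to $w$ gives $c\le CA^{-1/2}w^{(3-s)/2}$. Since $w\le8KR$, the lemma follows. ∎

*Proof of Lemma 3.* Call the times $t_i$ *renewals*, and call $[jw,(j+1)w)$ *block $j$*. Let $g_k(j)$ be the probability that blocks $j,\dots,j+k-1$ contain no renewal.

An empty block contains $w/2$ times $t$ with $h_t>w/2$. So the sum of $g_1$ over the blocks inside $J$ is at most $2\epsilon_0|J|/w$. There are at least $|J|/(16w)$ disjoint groups of eight consecutive blocks in $J$. Hence some $q\ge n/w$ satisfies
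$$g_1(q),\dots,g_1(q+7)\le1/50.\tag{14}$$

Restart the process at its first renewal in blocks $i,\dots,i+k-1$. If the restarted process misses its own blocks $j,\dots,j+k$, the original process misses block $i+j+k$. Thus
$$g_1(i+j+k)\ge\big(1-g_k(i)\big)\,g_{k+1}(j).\tag{15}$$
Taking $i=q$ and $k=1$ gives $g_2(j)\le1/49$ for $0\le j\le6$.

We claim that $g_5(j)<1/2$ for all $j\le q$. Otherwise let $j$ be the first exception; then $j\ge7$. With probability above $1/2$ there is a renewal in blocks $j-5,\dots,j-1$. If the first one is in block $j-i$, then with probability at least $1-g_2(i)$ another lies in blocks $j,\dots,j+2$. Hence $1-g_3(j)\ge24/49$. Two applications of (15) now give
$$g_4(q-j)\le\frac{g_1(q+3)}{1-g_3(j)}<\frac1{20},\qquad g_1(q+4)\ge\big(1-g_4(q-j)\big)g_5(j)>\frac{19}{40}.$$
This contradicts (14) and proves the claim.

Let $\omega$ be the expected number of renewals in block $0$. By the claim, any six consecutive blocks before time $n/4$ contain at least $\omega/2$ renewals in expectation. So at least $cn\omega/w$ rounds start before $n/4$ in expectation.

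Put $G(t)=\omega\,\mathbb P(\tau\ge t)$. Wald's identity gives $\sum_{t=1}^wG(t)=\omega\,\mathbb E(\tau\wedge w)\ge w$. At most one round of length $4w$ or more starts in block $0$, and it leaves blocks $1$ and $2$ empty. So $G(4w)\le g_2(1)\le1/49$.

Let $r$ be the least maximizer of $\sqrt r\,G(r)$ over $\{1,4,\dots,4w\}$. Then $G(t)\le2\sqrt{r/t}\,G(r)$ for $1\le t\le w$. Summing over $t$ gives $\sqrt r\,G(r)\ge\sqrt w/4$, which rules out $r=4w$. By maximality, $G(4r)\le G(r)/2$ and $G(r/4)\le2G(r)$, the latter being trivial for $r=1$. This proves (i). It also gives $\omega\,\mathbb P(r\le\tau<4r)\ge\frac18\sqrt{w/r}$, which proves (ii). ∎

*Proof of Lemma 4.* Given $F$, the sum $X_t$ has a density of the form $p_\theta(z)=e^{\theta z-\kappa(\theta)}p(z)$. The last $\lceil t/2\rceil$ samples are independent of $F$ and of the earlier samples. Therefore $p_\theta\le C/\sqrt t$ by F1, and $\kappa''(\theta)=\operatorname{Var}_\theta(X_t\mid F)\ge ct$.

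Let $\hat\theta(z)$ maximize $p_\theta(z)$ over $[\theta_0,\theta_1]$. Strong concavity of $\log p_\theta(z)$ in $\theta$ gives, for almost every $z$,
$$p_\theta(z)\le Ct^{-1/2}e^{-ct(\theta-\hat\theta(z))^2}.$$
Split the parameter range into intervals of length $t^{-1/2}$, each of mass at most $Ct^{-s/2}$. This yields $\int p_\theta(z)\,\mu(d\theta)\le Ct^{-(1+s)/2}$. Integrate over $z\in\mathcal I$. ∎

### C. Proof of Theorem 3

By symmetry, suppose $\Theta$ contains an interval, and let $\mu$ be uniform on it. Keep the notation of Appendix B, and suppose for contradiction that $R\le\eta\sqrt A/\log A$. Take $K$ from Lemma 1(b) with $\epsilon=\epsilon_0/6$.

The function $\hat\Lambda(h,z)=\max_{\theta'\in\Theta}\Lambda_{\theta'}(h,z)$ increases in $z$ with slope at least $\theta_0-\gamma_1$. So
$$\mathcal I_h=\{z:|\hat\Lambda(h,z)-\Phi(h)|\le(K+1)R\}$$
is an interval of length at most $CR$ that does not depend on $\theta$. We consider only those $h$ with $\mathbb P(\tau>h)>0$. For each of them,
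$$\mathbb P\big(\hat\Lambda(h,X_h)-\Lambda_\theta(h,X_h)>R\big)\le2e^{-R},\qquad \mathbb P\big(\tau>h,\ \Lambda_\theta(h,X_h)<\Phi(h)-R\big)\le e^{-R}.$$
For the first bound, the events $\Lambda_{\theta'}-\Lambda_\theta>R$ are nested half-lines in $X_h$ for $\theta'$ on either side of $\theta$, and each has probability at most $e^{-R}$. The second bound is a change of measure to $\gamma_1$. Summing over $h<2n$ and using Lemma 1(b), we obtain $\mathbb P(Z_U\notin\mathcal I_{h_U})\le2\epsilon$.

At most $1+2|J|/h$ rounds longer than $h/2$ can start in the set $J-h$. By the renewal property,
$$\mathbb P(h_U=h,\ Z_U\in\mathcal I_h)\le\Big(\frac1{|J|}+\frac2h\Big)\,\mathbb P(X_h\in\mathcal I_h\mid\tau>h/2).$$
Lemma 4 with $s=1$ then gives, for every $K'\ge1$,
$$\int\mathbb P_\theta(h_U>K'R)\,\mu(d\theta)\le2\epsilon+\sum_{K'R<h\le CA}\Big(\frac1{\sqrt A}+\frac1h\Big)\frac{CR}{h}\le2\epsilon+C\eta+\frac C{K'}.$$
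For large $K'$ and small $\eta$, this is at most $\epsilon_0/2$. Hence $\mathbb P_\theta(h_U>K'R)\le\epsilon_0$ on a set of $\mu$-measure at least $1/2$. Lemma 2 gives $R\ge c\sqrt A$, a contradiction. ∎

### D. Proof of Proposition 2

Under $\theta$ we have $\widetilde S_t\ge I(\theta)t-C|X_t-t\psi'(\theta)|$. By F3,
$$\mathbb P_\theta\big(\tau>a/I(\theta)+z\big)\le C\exp\big(-c\min\{z^2/A,z\}\big),\qquad z\ge0.\tag{16}$$
The analogous bound holds under $\gamma$.

For fixed $t$, the half-line argument of Appendix C gives $\mathbb P_\gamma(\widetilde S_t\ge a)\le e^{-a}$. Sum this over $t\le CA$ and use the tail bound beyond that time. A wrong vote then has probability at most $CAe^{-a}$ under $\gamma$, and likewise at most $CAe^{-b}$ under $\theta$.

Let $v\in\{a,-b\}$ be an increment of the fusion statistic, and put $\chi=1-3\log A/(2a)$. Then $\mathbb E_\gamma e^{\chi v}\le CA^{-1/2}+e^{-\chi b}\le1$. The argument for (7), with $z=\chi La=A+\frac32L\log A$, bounds the type-I error by $\alpha$. The type-II error is symmetric.

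For the delay under $\theta$, let $k^*$ be the largest $k\ge0$ such that the first $k$ increments of some sensor sum to less than $a$. The test has stopped once every sensor has completed $k^*+1$ rounds. For $k\ge1$, the event $k^*=k$ requires at least $ck$ wrong votes among the first $k$ votes of some sensor. Its probability is therefore at most $e^{-cAk}$.

By (16), the duration of $k+1$ rounds has second moment at most $C(k+1)^2A^2$. By Cauchy–Schwarz, the event $k^*\ge1$ contributes $o(1)$ to $\mathbb E_\theta\mathsf T$. Writing $\tau^\ell$ for the length of the first round of sensor $\ell$ and using (16) again,
$$\mathbb E_\theta\mathsf T\le\mathbb E_\theta\max_\ell\tau^\ell+o(1)\le a/I(\theta)+C\sqrt A=n_\theta+O(\sqrt A).$$
The null case is symmetric. ∎

## References

[1] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, pp. 326–339, 1948.

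[2] X. Li, J. Liu, and Z. Ying, "Generalized sequential probability ratio test for separate families of hypotheses," *Sequential Anal.*, vol. 33, pp. 539–563, 2014.

[3] V. V. Veeravalli, T. Başar, and H. V. Poor, "Decentralized sequential detection with a fusion center performing the sequential test," *IEEE Trans. Inf. Theory*, vol. 39, pp. 433–442, 1993.

[4] Y. Mei, "Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks," *IEEE Trans. Inf. Theory*, vol. 54, pp. 2072–2089, 2008.

[5] A. M. Hussain, "Multisensor distributed sequential detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 30, pp. 698–708, 1994.

[6] G. Fellouris and G. V. Moustakides, "Decentralized sequential hypothesis testing using asynchronous communication," *IEEE Trans. Inf. Theory*, vol. 57, pp. 534–548, 2011.

[7] G. Fellouris and A. Tartakovsky, "Unstructured sequential testing in sensor networks," arXiv:1311.2336, 2013.

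[8] Y. Yilmaz, G. V. Moustakides, and X. Wang, "Cooperative sequential spectrum sensing based on level-triggered sampling," *IEEE Trans. Signal Process.*, vol. 60, pp. 4509–4524, 2012.

[9] Y. Yilmaz and X. Wang, "Sequential distributed detection in energy-constrained wireless sensor networks," arXiv:1301.6307, 2013.

[10] S. Li, X. Li, X. Wang, and J. Liu, "Decentralized sequential composite hypothesis test based on one-bit communication," arXiv:1505.05917, 2015.

[11] R. Davidson, "Arithmetic and other properties of certain Delphic semigroups. II," *Z. Wahrsch. Verw. Gebiete*, vol. 10, 1968.

[12] D. Blackwell and D. Freedman, "On the local behavior of Markov transition probabilities," *Ann. Math. Statist.*, vol. 39, 1968.

[13] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, pp. 629–636, 1984.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

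[15] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, pp. 520–527, 1970.
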